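\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage[noend]{algorithmic}
\usepackage[ruled]{algorithm}

\newtheorem{prop}{Proposition}

\title{The Min-Max Step in Optimal Timing of Moving Target Defense: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Moving target defense (MTD) requires a defender to decide both where and when to migrate a system. Li and Zheng compute these decisions by value iteration. Their main result describes an optimal solution to the Min-Max problem in each iteration, provided that the expected attack losses are positive and the lower bound $\alpha$ on the transition probabilities is at most $1/(n\rho)$. Here $n$ is the number of configurations and $\rho$ is the ratio of the largest loss to the smallest. Their proof repeatedly modifies an unknown optimal solution. In this work, we prove the result under the same assumptions by writing the solution down and verifying it with one observation: a maximum is at least a weighted average. The proof also gives the optimal value, and it lowers the time needed to solve the Min-Max problem from $O(n^2\log n)$ to $O(n\log n)$.
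\end{abstract}

\section{Introduction}\label{sec:intro}
A persistent attacker who can study a static system for long enough will usually find a way in. Moving target defense (MTD) limits the value of such reconnaissance by switching the system among several configurations at random. Since switching is costly and some configurations fall faster than others, the defender has to weigh unpredictability against expense.

Li and Zheng~\cite{li-zheng} model this tradeoff as a Stackelberg game and solve the defender's problem by value iteration (VI), whose convergence they quote from the literature. Their own main result, Propositions 1 and 2 of~\cite{li-zheng}, concerns the Min-Max problem inside each iteration. It shows that when attack losses are positive and the lower bound $\alpha$ on the transition probabilities is small, an optimal decision has a {\it threshold} form. The cheap configurations are made equally attractive to the attacker, and the others receive probability $\alpha$.

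The proof in~\cite{li-zheng}, however, is more involved than this form suggests. It takes an arbitrary optimal solution and applies two different exchange arguments, each with two cases. Two further chains of estimates are then needed to justify the last exchange. The argument does not locate the threshold, which has to be found by a search over two indices.

In this paper, we define the threshold first, as the root of a scalar equation. The terms of this equation form a probability vector, which can be viewed as a mixed strategy of the attacker. Averaging over it gives a lower bound on the defender's cost, and the threshold solution visibly attains the bound. The approach is borrowed from classical hide-and-search games (see Section~\ref{sec:related}).

Our contributions are listed below.
\begin{itemize}
\item We give a short proof of the result of~\cite{li-zheng} under its original assumptions, namely positive losses and $\alpha\le 1/(n\rho)$, where $n$ counts the configurations and $\rho$ is the ratio of the extreme losses. The proof of the threshold form uses no exchange argument, case analysis, or duality theorem.
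\item Under the same assumptions, we obtain an optimal solution and the optimal value in closed form.
\item For positive losses and every feasible $\alpha$, we solve the Min-Max problem in $O(n\log n)$ arithmetic operations.
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} recalls the model. The proofs and the algorithm appear in Section~\ref{sec:solution}. Section~\ref{sec:eval} works through three examples, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
A Stackelberg model of MTD with Markovian strategies and periodic migrations is studied in~\cite{feng}. Timing decisions and configuration-dependent attack times are added in~\cite{li-zheng}, which is the source of the model and of the structural result proved here. The follow-up~\cite{li-shen-zheng} removes the lower bound $\alpha$ and allows several attacker types, but it solves each iteration as a mixed integer quadratic program. We know of no earlier proof of the structural result other than the one in~\cite{li-zheng}.

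The work closest to ours in method comes from search games. For $\alpha=0$, the Min-Max problem is a zero-sum game in which one player picks among options of unequal value and the other hides a penalty under one of them. Its solution goes back to Sakaguchi~\cite{sakaguchi}; see Creasey~\cite{creasey} for a recent account with an $O(n\log n)$ procedure. Equalizing payoffs over a threshold set also underlies the ORIGAMI algorithm for security games~\cite{origami}. We claim no novelty for this idea or for certifying optimality with an opponent's mixed strategy. The problem with $\alpha>0$ is not just a translate of the classical game, since subtracting $\alpha$ from each probability puts unequal offsets inside the maximum. Our observation is that the attacker's strategy for $\alpha=0$ nevertheless remains an exact certificate throughout the range $\alpha\le 1/(n\rho)$.

\section{MTD Game Model and Problem Formulation}\label{sec:model}
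This section recalls the parts of the model of~\cite{li-zheng} that lead to the Min-Max problem. We write $x^+=\max(x,0)$.

\subsection{System Model}
\noindent{\bf Defense Model:} The system has a set $S$ of $n$ configurations. In configuration $i$, the defender selects the length $\tau>0$ of the next period and a distribution $\mathbf{p}=(p_j)_{j\in S}$ for the next configuration. A move from $i$ to $j$ costs $m_{ij}$. Every $p_j$ must be at least $\alpha>0$, which is feasible exactly when $\alpha\le 1/n$.

\vspace{1ex}
\noindent{\bf Attack Model:} Compromising configuration $j$ takes a random time $a_j$. A correct guess of $j$ therefore causes the expected loss $w_j=\mathbb{E}[(\tau-a_j)^+]\ge0$. The attacker knows $\mathbf{p}$ and $\tau$ and picks the best guess, so the defender loses
\[
L(\mathbf{p})=\max_{j\in S}w_jp_j .
\]
Let $w_{\min}$ and $w_{\max}$ be the smallest and largest $w_j$. When $w_{\min}>0$, let $\rho=w_{\max}/w_{\min}$.

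\subsection{Defender's Min-Max Problem}
Given a value vector $V$ and a constant $\gamma>0$, one step of VI in~\cite{li-zheng} replaces $V(i)$ by
\[
\min_{\tau,\mathbf{p}}\Big[\frac{L(\mathbf{p})+\sum_j\theta_jp_j}{\tau}+\Big(1-\frac{\gamma}{\tau}\Big)V(i)\Big],
\]
where $\theta_j=m_{ij}+\gamma V(j)$ and $\tau$ runs over a finite grid. For each $i$ and $\tau$, the task is thus
\begin{align}
\min_{\mathbf{p}}\ \ &U(\mathbf{p})=L(\mathbf{p})+\sum_j\theta_jp_j \nonumber\\
\text{s.t.}\ \ &\mathbf{p}\in[\alpha,1]^n,\quad \sum_jp_j=1. \label{mm}
\end{align}
In what follows, the $\theta_j$ may be any real numbers.

\section{Optimal MTD Decisions}\label{sec:solution}
We first prove the structural result and then turn it into an algorithm.

\subsection{Structure of the Min-Max Problem}
We keep the notation of~\cite{li-zheng}. Given $\mathbf{p}$, choose any $k$ with $w_kp_k=L(\mathbf{p})$, and set
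\[
A=\{a\in S:\theta_a>w_k+\theta_k\},\quad B=S\setminus(A\cup\{k\}).
\]
List $B$ as $b_1,\dots,b_{|B|}$ in non-decreasing order of $\theta$, with ties broken arbitrarily.

The first proposition is the easy part of the result. We include it for completeness, with the argument of~\cite{li-zheng}, and do not use it later.

\begin{prop}\label{prop:easy}
If $\mathbf{p}$ is optimal for~\eqref{mm}, then $p_a=\alpha$ for every $a\in A$.
\end{prop}

\begin{proof}
Moving the mass $\epsilon=p_a-\alpha$ from $a$ to $k$ preserves feasibility and changes $U$ by $(w_k+\theta_k-\theta_a)\epsilon$, which is negative unless $\epsilon=0$.
\end{proof}

For the main part, assume $w_{\min}>0$, as is needed for $\rho$ to be defined. Let the threshold $\lambda$ be the solution of
\begin{equation}
\sum_{j\in S}\frac{(\lambda-\theta_j)^+}{w_j}=1. \label{lambda}
\end{equation}
There is exactly one, since the left side is continuous in $\lambda$, vanishes up to $\min_j\theta_j$, and then increases strictly to infinity. The set $T=\{j:\theta_j\le\lambda\}$ is nonempty. Define
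\begin{equation}
p^*_j=\begin{cases}h/w_j,& j\in T,\\ \alpha,& j\notin T,\end{cases}
\qquad h=\frac{1-(n-|T|)\alpha}{\sum_{j\in T}1/w_j}, \label{pstar}
\end{equation}
so that $\sum_jp^*_j=1$.

\begin{prop}\label{prop:main}
Let $w_{\min}>0$ and $\alpha\le\frac{1}{n\rho}$. Then $\mathbf{p}^*$ is optimal for~\eqref{mm}, with value $\lambda+\alpha\sum_j(\theta_j-\lambda)^+$. For every $k$ with $w_kp^*_k=L(\mathbf{p}^*)$, there is $q\in\{0,\dots,|B|\}$ such that
\[
p^*_{b_j}=\frac{w_k}{w_{b_j}}p^*_k\ \ (1\le j\le q),\qquad p^*_{b_j}=\alpha\ \ (q<j\le|B|),
\]
and $q\ge1$ whenever $B$ is nonempty.
\end{prop}

\begin{proof}
{\bf Feasibility:} If $h<\alpha w_{\max}$, every $p^*_j$ would be at most $\alpha\rho\le1/n$, strictly so on $T$, which contradicts $\sum_jp^*_j=1$. Hence $h\ge\alpha w_j$ for all $j$. This shows that $\mathbf{p}^*$ is feasible and that $L(\mathbf{p}^*)=h$.

{\bf Optimality:} By~\eqref{lambda}, the numbers $y_j=(\lambda-\theta_j)^+/w_j$ form a probability vector, and $y_jw_j+\theta_j=\lambda+(\theta_j-\lambda)^+$. A maximum is at least a weighted average, so every feasible $\mathbf{p}$ satisfies
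\begin{align}
U(\mathbf{p})&\ge\sum_j(y_jw_j+\theta_j)p_j=\lambda+\sum_j(\theta_j-\lambda)^+p_j\nonumber\\
&\ge\lambda+\alpha\sum_j(\theta_j-\lambda)^+. \label{bound}
\end{align}
At $\mathbf{p}^*$, the first inequality is tight because $y_j>0$ implies $w_jp^*_j=h$. The second is tight because $\theta_j>\lambda$ implies $p^*_j=\alpha$.

{\bf The index $q$:} From $y_k\le1$ we get $\lambda\le w_k+\theta_k$. Thus $T\setminus\{k\}=\{b\in B:\theta_b\le\lambda\}$, which is an initial segment $\{b_1,\dots,b_q\}$ of the list. Since $h=w_kp^*_k$, the stated form is just~\eqref{pstar}. If $q=0$, then $T=\{k\}$, so $y_k=1$ and $\lambda=w_k+\theta_k$, and therefore $B=T\setminus\{k\}=\emptyset$.
\end{proof}

This proves Proposition 2 of~\cite{li-zheng}. That statement takes $q\in\{1,\dots,|B|\}$, which has to be read as $q=0$ when $B$ is empty. Example 2 below shows that this case occurs.

\subsection{Larger Values of $\alpha$}
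The assumption $\alpha\le1/(n\rho)$ served only to show that $h\ge\alpha w_{\max}$. When this inequality fails, the form in Proposition~\ref{prop:main} may fail too (Example 3), but a lower threshold still solves the problem.

\begin{prop}\label{prop:general}
Let $w_{\min}>0$ and $\alpha\le1/n$, and put $h_0=\alpha w_{\max}$. If $h\ge h_0$, then $\mathbf{p}^*$ is optimal for~\eqref{mm}. If $h<h_0$, an optimal solution is obtained by starting from $(\alpha,\dots,\alpha)$ and raising the entries one at a time in non-decreasing order of $\theta$, entry $j$ up to $h_0/w_j$, stopping as soon as the sum equals $1$.
\end{prop}

\begin{proof}
The proof of Proposition~\ref{prop:main} covers $h\ge h_0$, so let $h<h_0$. The sum starts at $n\alpha\le1$, and it would exceed $1$ if all entries in $T$ were fully raised. The process therefore stops at some $r\in T$ (the first entry if $n\alpha=1$) with a feasible vector $\hat{\mathbf{p}}$. Put $\mu=\theta_r\le\lambda$ and $z_j=(\mu-\theta_j)^+/w_j$. By~\eqref{lambda}, $Z=\sum_jz_j\le1$. Every feasible $\mathbf{p}$ has $L(\mathbf{p})\ge h_0$, so as in~\eqref{bound},
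\begin{align*}
U(\mathbf{p})&\ge(1-Z)h_0+\sum_j(z_jw_j+\theta_j)p_j\\
&\ge(1-Z)h_0+\mu+\alpha\sum_j(\theta_j-\mu)^+.
\end{align*}
Both inequalities are tight at $\hat{\mathbf{p}}$, since $L(\hat{\mathbf{p}})=h_0$, $w_j\hat p_j=h_0$ when $\theta_j<\mu$, and $\hat p_j=\alpha$ when $\theta_j>\mu$.
\end{proof}

\subsection{Solving the Min-Max Problem}
It remains to compute $\lambda$. Label the configurations so that $\theta_1\le\dots\le\theta_n$. By~\eqref{lambda}, $\sum_{j\le r}(\lambda-\theta_j)/w_j\le1$ for every $r$, with equality at $r=|T|$. Hence
\begin{equation}
\lambda=\min_{1\le r\le n}\frac{1+\sum_{j\le r}\theta_j/w_j}{\sum_{j\le r}1/w_j}. \label{formula}
\end{equation}

\begin{algorithm}[t]
\caption{Threshold algorithm for problem~\eqref{mm}}\label{alg}
Input: $\{\theta_j\}$, $\{w_j\}$ with $w_{\min}>0$, $\alpha\in(0,1/n]$.\\
Output: an optimal $\mathbf{p}$.
\begin{algorithmic}[1]
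\STATE Sort so that $\theta_1\le\dots\le\theta_n$;
\STATE Compute $\lambda$ by~\eqref{formula}, then $T$, then $h$ by~\eqref{pstar};
\STATE $H=\max(h,\alpha w_{\max})$, $R=1-n\alpha$;
\FOR{$j=1,\dots,n$}
\STATE $d=\min(R,\,H/w_j-\alpha)$;
\STATE $p_j=\alpha+d$, $R=R-d$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} combines~\eqref{formula} with Proposition~\ref{prop:general}. If $h\ge h_0$, the spare mass $R$ is exactly what is needed to raise each $p_j$ with $j\in T$ to $h/w_j$, and the output is $\mathbf{p}^*$. Otherwise the output is $\hat{\mathbf{p}}$. With running sums in~\eqref{formula}, lines 2--6 take $O(n)$ operations. The total is thus $O(n\log n)$, compared with $O(n^2\log n)$ in~\cite{li-zheng}. Moreover, $\theta$ does not depend on $\tau$, so one sort serves the whole grid of defense periods in an update of $V(i)$.

\section{Numerical Examples}\label{sec:eval}
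The following instances illustrate the certificate and the boundaries of Proposition~\ref{prop:main}.

\vspace{1ex}
\noindent{\bf Example 1:} Let $w=(1,2,2)$, $\theta=(0,\frac12,3)$ and $\alpha=0.1$. Then $\lambda=\frac56$, $T=\{1,2\}$, $y=(\frac56,\frac16,0)$ and $\mathbf{p}^*=(0.6,0.3,0.1)$. The cost is $0.6+0.15+0.3=1.05$, which matches the bound $\frac56+0.1\cdot\frac{13}{6}$ in~\eqref{bound}.

\vspace{1ex}
\noindent{\bf Example 2:} Let $w=(1,1)$, $\theta=(0,2)$ and $\alpha=\frac14$. The cost increases strictly with $p_2$, so $(\frac34,\frac14)$ is the only optimal solution. It has $k=1$, $A=\{2\}$ and $B=\emptyset$.

\vspace{1ex}
\noindent{\bf Example 3:} Let $w=(1,3)$, $\theta=(0,0)$ and $\alpha=0.3>1/(n\rho)$. The cost equals $3p_2$ on the feasible set, so $(0.7,0.3)$ is the only optimal solution. Here $k=2$ and $B=\{1\}$, but $p_1$ is neither $\alpha$ nor $w_2p_2/w_1=0.9$. Some restriction on $\alpha$ is therefore needed in Proposition~\ref{prop:main}. Since $h=0.75<h_0=0.9$, this instance falls under the second case of Proposition~\ref{prop:general}.

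\section{Conclusion}\label{sec:conclusion}
We have given a direct proof of the structural result of Li and Zheng, for positive losses and $\alpha\le1/(n\rho)$. One scalar equation supplies both the defender's decision and the averaging weights that certify it. A small change to the weights handles every $\alpha\le1/n$, so that for positive losses the Min-Max problem is solved by one sort followed by linear work.

\begin{thebibliography}{9}
\bibitem{li-zheng}
H.~Li and Z.~Zheng, ``Optimal timing of moving target defense: A Stackelberg game model,'' arXiv:1905.13293, 2019.

\bibitem{feng}
X.~Feng, Z.~Zheng, P.~Mohapatra, and D.~Cansever, ``A Stackelberg game and Markov modeling of moving target defense,'' in \emph{Proc. of GameSec}, 2017.

\bibitem{li-shen-zheng}
H.~Li, W.~Shen, and Z.~Zheng, ``Spatial-temporal moving target defense: A Markov Stackelberg game model,'' in \emph{Proc. of AAMAS}, 2020, arXiv:2002.10390.

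\bibitem{sakaguchi}
M.~Sakaguchi, ``Two-sided search games,'' \emph{Journal of the Operations Research Society of Japan}, vol.~16, 1973.

\bibitem{creasey}
P.~E. Creasey, ``Two hide-search games with rapid strategies for multiple parallel searches,'' \emph{Open Computer Science}, 2022, doi:10.1515/comp-2022-0243.

\bibitem{origami}
C.~Kiekintveld, M.~Jain, J.~Tsai, J.~Pita, F.~Ord\'o\~nez, and M.~Tambe, ``Computing optimal randomized resource allocations for massive security games,'' in \emph{Proc. of AAMAS}, 2009, pp.~689--696.
\end{thebibliography}

\end{document}
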